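# Local convergence of smooth augmented Lagrangian methods without strict complementarity or constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian methods with smooth penalty functions are known to converge locally at a linear rate when second-order sufficiency, strict complementarity and linear independence hold together. We remove the last two hypotheses for two standard models. Throughout, the initial multiplier is close to one satisfying the second-order condition, the initial penalty parameter is small, and the subproblems are minimized exactly on a small ball around the solution.

For the first model we use a class of barrier functions containing the modified logarithmic and hyperbolic barriers. The iterates converge, and the limit multiplier has maximal support. The penalty parameter stays away from zero if and only if a strictly complementary multiplier exists. Convergence is R-linear in that case, and also in the opposite case if the data have Hölder continuous Hessians. For the second model, with penalty functions of quadratic growth, convergence is linear and the penalty parameter is never reduced. We find the sharp order of the contraction factor and show that the growth condition is necessary.

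## 1. Introduction

This paper concerns the possibly nonconvex program

$$\text{minimize } f(x),\ x\in\mathbb R^n,\qquad\text{subject to } g_i(x)\le 0,\ i\in I, \tag{1}$$

with finitely many constraints and $C^2$ data. Its Lagrangian is $L(x,\lambda)=f(x)+\sum_{i\in I}\lambda_ig_i(x)$.

The classical augmented Lagrangian for (1) is not twice differentiable. Smooth substitutes include Polyak's modified barrier functions [16], the penalty/barrier multiplier method of Ben-Tal and Zibulevsky [2], and the methods with second-order homogeneous kernels of Auslender *et al.* [1]. Birgin *et al.* [3] compare many of them numerically.

Our starting point is the work of Noll and Thevenet [15]. They study two smooth models, $F_1$ and $F_2$, in an algorithm which reduces the penalty parameter $p$ whenever a progress test fails. They prove local linear convergence, with $p$ bounded away from zero, under three hypotheses: the second-order sufficient condition, strict complementarity, and linear independence of the active gradients. Polyak [16] had obtained a linear rate for modified barriers under the same three hypotheses. Matrix inequalities are treated in [14].

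Much more is known about the classical method. Fernández and Solodov [4] showed that second-order sufficiency alone gives local linear convergence. This was extended to noncritical multipliers for equality constraints in [11], and to piecewise linear-quadratic composite problems in [8]. These results do not cover smooth penalty terms, which degenerate when a multiplier tends to zero. For convex problems, Laude [13] recently derived rates for Bregman proximal augmented Lagrangian methods from metric subregularity. That analysis depends on monotonicity of the KKT operator.

Here we analyze the algorithm of [15], with its original progress test, assuming only second-order sufficiency at a KKT pair $(x^*,\lambda^*)$. We start near $\lambda^*$ with small $p$, and minimize exactly on a ball around $x^*$.

- For $F_1$ we take barrier functions $\phi$ with $\phi'(t)\ge \exp(\phi''(0)t)$. The iterates converge to $x^*$ and to a multiplier of maximal support. The parameter $p$ is eventually constant exactly when *some* multiplier is strictly complementary, and convergence is then R-linear. Otherwise convergence is faster than any power of $1/k$, and R-linear if the Hessians of the data are Hölder continuous (Theorem 1).
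- For $F_2$ we take functions $\phi$ of quadratic growth. Convergence is linear with constant $p$, and the contraction factor has the order of the root $\omega$ of $\omega=\phi'(-\omega/p)$. If $\lambda^*$ is strictly complementary, both models have a factor of order $p$, without a constraint qualification and without these extra conditions on $\phi$ (Theorem 2).

Several ideas are borrowed. Replacing the implicit function theorem by an error bound follows [4]. The sign argument in Lemma 3 is the one used to bound scaled projections [17]. The inequality $\phi'(t)\ge \exp(\phi''(0)t)$, in conjugate form, and the use of logarithms of multipliers come from the convex theory of entropy-like proximal methods [10]. The main new work is in Section 3, where no convex dual problem is available and the penalty update must itself control the multipliers.

Section 2 presents the algorithm and estimates a single step. Sections 3 and 4 treat $F_1$ and $F_2$. Section 5 gives examples on sharpness, and the Appendix states the results we quote.

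## 2. Preparation

### 2.1. The two models

Standard penalty functions are

$$\phi_{\rm ql}(t)=\begin{cases}t+\frac12t^2,&t\ge-\frac12,\\ -\frac14\log(-2t)-\frac38,&t\le-\frac12,\end{cases}\qquad \phi_{\log}(t)=-\log(1-t),\qquad \phi_{\rm hyp}(t)=\frac1{1-t}-1,$$

where the last two equal $+\infty$ for $t\ge1$. For $p>0$ and $\lambda>0$ put

$$F_1(x,p,\lambda)=f(x)+p\sum_{i\in I}\lambda_i\,\phi\Big(\frac{g_i(x)}p\Big),\qquad F_2(x,p,\lambda)=f(x)+p\sum_{i\in I}\lambda_i^2\,\phi\Big(\frac{g_i(x)}{p\lambda_i}\Big).$$

Both have the form

$$F(x)=f(x)+\sum_{i\in I}P_i(g_i(x)),\qquad P_i(s)=\pi_i\lambda_i\,\phi(s/\pi_i),$$

with $\pi_i=p$ for $F_1$ and $\pi_i=p\lambda_i$ for $F_2$. Let $U$ be a small closed ball around $x^*$, specified in Section 2.4.

**Augmented Lagrangian Algorithm**

1. Choose $0<\tau<1$, $c>1$, $p_1>0$ and $\lambda^1>0$. Put $k=1$.
2. Let $x_{k+1}$ be any minimizer of $F(\cdot,p_k,\lambda^k)$ over $U$.
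3. With $P_i$ formed from $(p_k,\lambda^k)$, put $\lambda_i^{k+1}=P_i'(g_i(x_{k+1}))$ and $\sigma_k=\|\lambda^{k+1}-\lambda^k\|$.
4. If $k=1$ or $\sigma_k\le\tau\sigma_{k-1}$, put $p_{k+1}=p_k$. Otherwise put $p_{k+1}=p_k/c$. Increase $k$ and return to step 2.

For both models, $\sigma_k$ is the progress measure of [15].

### 2.2. Notation

Let $(x^*,\lambda^*)$ be a KKT pair and $M$ the set of all Lagrange multipliers at $x^*$. The active and inactive index sets are $I_=$ and $I_<$. Put

$$I_*=\{i:\lambda_i^*>0\},\qquad I_+=\{i:\mu_i>0\text{ for some }\mu\in M\},\qquad I_0=I_=\setminus I_+.$$

As $M$ is convex, a strictly complementary multiplier exists if and only if $I_0=\emptyset$.

Let $A$ be the matrix with rows $A_i=g_i'(x^*)^T$, $i\in I_=$. By Lemma 12(a) we may fix $\hat\lambda\in M$ and $v\in\mathbb R^n$ with

$$\hat\lambda_i>0,\quad A_iv=0\quad(i\in I_+),\qquad A_iv\le-1\quad(i\in I_0). \tag{2}$$

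The critical cone is $\mathcal C=\{d:Ad\le0,\ f'(x^*)^Td=0\}$. For every $\mu\in M$ it equals $\{d:Ad\le 0,\ A_id=0\text{ if }\mu_i>0\}$.

We write $s_+=\max\{s,0\}$, $d_k=x_{k+1}-x^*$ and $e_k=\operatorname{dist}(\lambda^k,M)$. For a single step from $(p,\lambda)$ to $(x^+,\lambda^+)$ we write $d,\sigma,e,e^+$.

### 2.3. Hypotheses

Our standing hypothesis on the program is

**(H)** $\ d^TL_{xx}(x^*,\lambda^*)d>0$ for all $d\in\mathcal C\setminus\{0\}$.

The set $M$ may be unbounded, and the strong second-order condition may fail.

The function $\phi$ has domain $(-\infty,b)$ with $0<b\le\infty$, and always satisfies:

- $(\phi_1)$ $\phi$ is strictly convex, increasing and $C^2$ on its domain, and $\phi(t)\to\infty$ as $t\uparrow b$.
- $(\phi_2)$ $\phi(0)=0$, $\phi'(0)=1$ and $\alpha:=\phi''(0)>0$.
- $(\phi_3)$ $t\phi'(t)=O(1)$ as $t\to-\infty$.

Compared with the axioms of [15], we state closedness of $\phi$ and $\phi''(0)>0$ explicitly, and we need no decay of $\phi''$. We distinguish three cases.

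- **(B)** $F=F_1$, $b<\infty$, and $\log\phi'(t)\ge \alpha t$ for all $t<b$.
- **(Q)** $F=F_2$, $b=\infty$, and $0<\liminf_{t\to\infty}\phi'(t)/t\le\limsup_{t\to\infty}\phi'(t)/t<\infty$.
- **(S)** $F=F_1$ or $F=F_2$, and $I_*=I_=$.

Case (B) covers $\phi_{\log}$ and $\phi_{\rm hyp}$, and case (Q) covers $\phi_{\rm ql}$.

Put $\psi(t)=\phi(t)-t\ge0$. The axioms give $\phi'>0$ and constants $\beta,C>0$ with

$$|\phi'(t)-1|\ge\beta\min\{1,|t|\},\qquad \psi(t)\ge\beta\min\{t^2,|t|\},\qquad \phi'(t)\le C/|t|\ \ (t<0). \tag{3}$$

In case (Q) we may also assume

$$\phi'(t)-1\ge\beta t,\quad\psi(t)\ge\beta t^2\quad(t\ge0),\qquad |\phi'(t)-1|\le C|t|\quad(t\in\mathbb R). \tag{4}$$

### 2.4. Estimates for one step

Let $q_i(s)=s^2$ for $i\in I_*$ and $q_i(s)=s_+^2$ for $i\in I_=\setminus I_*$. We begin with a standard growth estimate.

**Lemma 1.** *There are $\gamma,\Gamma>0$ such that*

$$L(x,\mu)+\Gamma\sum_{i\in I_=}q_i(g_i(x))\ge f(x^*)+\gamma\|x-x^*\|^2 \tag{5}$$

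*for all $x$ near $x^*$ and all $\mu\in M$ near $\lambda^*$. These $\mu$ also satisfy (H).*

*Proof.* The nonnegative function $\sum q_i(A_id)$ vanishes exactly on $\mathcal C$. By (H) and compactness of the unit sphere, there are $\gamma,\Gamma>0$ with

$$\tfrac12d^TL_{xx}(x^*,\lambda^*)d+\Gamma\sum_{i\in I_=} q_i(A_id)\ge2\gamma\|d\|^2\quad\text{for all }d. \tag{6}$$

For $\mu\in M$ we have $L(x^*,\mu)=f(x^*)$ and $L_x(x^*,\mu)=0$. Taylor expansion at $x^*$ therefore gives (5), the error being $o(\|d\|^2)+O(\|\mu-\lambda^*\|\|d\|^2)$. The last claim follows by continuity. □

Fix the radius $\rho$ of $U$ so small that on $U$ we have (5), $g_i<0$ for $i\in I_<$, and $4\Gamma|g_i|\le\beta\lambda_i^*$ for $i\in I_*$. Any smaller radius would also do.

In the rest of this section $\lambda>0$, and $p$ and $\|\lambda-\lambda^*\|$ lie below sufficiently small fixed thresholds. The letter $C$ denotes constants independent of $p$, $\lambda$ and the chosen minimizer. Put

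$$\epsilon=e+p,\quad\eta=\sqrt{p(e+p)}\quad\text{in case (B)},\qquad \epsilon=e,\quad\eta=\sqrt p\,e\quad\text{in cases (Q), (S)}.$$

In all cases $pe^2\le\eta^2\le p\epsilon$ and $\eta\le\epsilon$. For $i\in I_=$ and any fixed $C_1$,

$$|s|\le C_1\eta^2\quad\Longrightarrow\quad|P_i'(s)-\lambda_i|\le C\epsilon. \tag{7}$$

In cases (B) and (S) this holds because $|s/\pi_i|\le C\epsilon$ and $\phi'$ is Lipschitz near $0$. In case (Q) it follows from (4).

**Lemma 2.** *In each of the three cases $F$ attains its minimum over $U$, and every minimizer satisfies $\|x^+-x^*\|\le C\eta$. In particular, $x^+$ is interior to $U$ and $L_x(x^+,\lambda^+)=0$.*

*Proof.* 1) Let $\mu^0$ be the projection of $\lambda$ onto $M$. Fix $K_0>0$ with $K_0\hat\lambda_i\ge1$ on $I_+$, and put $\mu=(1-K_0e)\mu^0+K_0e\hat\lambda\in M$. Then $\|\mu-\lambda\|\le Ce$, and

$$\mu_i\ge(1-K_0e)(\lambda_i-e)+e\ge(1-K_0e)\lambda_i\qquad(i\in I_+). \tag{8}$$

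2) Let $x\in U$ with $F(x)<\infty$, and put $s=g_i(x)$. We claim that

$$P_i(s)-\mu_is-\Gamma q_i(s)\ge-C\eta^2\qquad\text{if }i\in I_+,\text{ or if }i\in I_0\text{ and }s\ge0. \tag{9}$$

With $t=s/\pi_i$ and $D=\pi_i\lambda_i\psi(t)$, the left side is $D+(\lambda_i-\mu_i)s-\Gamma q_i(s)$.

If $i\in I_*$, then $\lambda_i\ge\lambda_i^*/2$. For small $p$, (3) and the choice of $U$ give
$$D\ge\beta\min\{\lambda_is^2/\pi_i,\ \lambda_i|s|\}\ge2\Gamma s^2.$$
Moreover $(\lambda_i-\mu_i)s\ge-Ce\lambda_i|s|$. If $i\in I_+\setminus I_*$ and $s\le0$, the latter bound follows from (8), and $q_i(s)=0$. In both situations (3) shows that, for small $e$, the left side of (9) is at least
$$\pi_i\lambda_i\big(\tfrac12\psi(t)-Ce|t|\big)\ge-Cpe^2.$$

There remains $i\in I_=\setminus I_*$ with $s\ge0$, which does not occur in case (S). In case (Q), (4) gives the lower bound $\beta s^2/(2p)-Ces\ge-Cpe^2$. In case (B) we have $s<bp$, which gives the lower bound $-Cep-\Gamma b^2p^2$. This proves (9).

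3) We compare $x$ with $y=x^*+\eta v\in U$. By (2) we have $f(y)\le f(x^*)+C\eta^2$, and $|g_i(y)|\le C\eta^2$ on $I_+$. Hence $P_i(g_i(y))\le C\eta^2$ on $I_+$, by (7).

For $i\notin I_+$ we have $0<\lambda_i\le e$ and $g_i(y)\le-\eta/2<0$. Therefore
$$P_i'(g_i(y))\le C\lambda_i\pi_i/|g_i(y)|\le C\eta.$$
In cases (B) and (Q) the last step uses $\lambda_i\pi_i\le\eta^2$. In case (S) the index is inactive, so the quotient is $O(pe)$. By convexity,
$$P_i(\min\{g_i(x),0\})\ge P_i(g_i(y))-C\eta(\|x-x^*\|+\eta)\qquad(i\notin I_+).$$

For $i\in I_0$ write $P_i(s)=P_i(s_+)+P_i(\min\{s,0\})$. Adding the preceding estimates to (5) and (9) yields
$$F(x)\ge F(y)+\gamma\|x-x^*\|^2-C\eta\|x-x^*\|-C\eta^2.$$
Since $F$ is lower semicontinuous and $F(y)<\infty$, a minimizer exists and satisfies the asserted bound. Finally, $F$ has an open domain, and $F'(x^+)=L_x(x^+,\lambda^+)$. □

The next lemma takes the place of linear independence.

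**Lemma 3.** *In each of the three cases, $\sigma\le C\epsilon$, $\lambda_i^+\le Cp\lambda_i$ for $i\in I_<$, and*

$$\|d\|+e^+\le Cp\sigma+C\sum_{i\in I_=}|\min\{\lambda_i^+,-g_i(x^+)\}|\le Cp\sigma+C\sum_{i\in I_=}|g_i(x^+)|. \tag{10}$$

*In particular, $e^+\le C\eta$ in case (B), and $\|d\|+e^+\le Cp\sigma$ in case (S).*

*Proof.* For $u\in\mathbb R^n$ consider the closed cone
$$Z_u=\{\xi\in\mathbb R^{I_=}:\ \xi_iA_iu\ge0\text{ for all }i,\ \ \xi_i=0\text{ if }A_iu=0\}.$$
If $\xi\in Z_u$ and $A^T\xi=0$, then $\sum\xi_iA_iu=0$, so $\xi=0$. There are only finitely many such cones. Hence $\|\xi\|\le C\|A^T\xi\|$ on all of them.

Let $\Delta=\lambda^+-\lambda$, so that $\Delta_i$ has the sign of $g_i(x^+)$. By Lemma 2, $|g_i(x^+)-A_id|\le C_1\eta^2$ on $I_=$. For active $i$ put $\xi_i=\Delta_i$ if $|g_i(x^+)|>C_1\eta^2$, and $\xi_i=0$ otherwise. Then $\xi\in Z_d$. The discarded components of $\Delta$ are $O(\epsilon)$ by (7), and $|\Delta_i|\le\lambda_i\le e$ on $I_<$.

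We have $0=L_x(x^+,\lambda)+\sum\Delta_ig_i'(x^+)$ and $\|L_x(x^+,\lambda)\|\le C(e+\eta)$. Thus $\|A^T\xi\|\le C\epsilon+C\eta\sigma$, and so $\sigma\le C\epsilon+C\eta\sigma$. As $\eta$ is small, $\sigma\le C\epsilon$.

For $i\in I_<$, (3) gives $\lambda_i^+\le Cp\lambda_i\le\lambda_i/2$, hence $\lambda_i^+\le Cp\sigma$. The pair $(x^+,\lambda^+)$ is close to $(x^*,\lambda^*)$, so Lemma 11 gives (10). In case (B) its right side is $O(\eta)$. In case (S), (3) and the smallness of $\sigma$ give $|g_i(x^+)|\le Cp|\Delta_i|$ on $I_=$. □

## 3. Convergence for $F_1$

In this section we are in case (B). We assume $p_1\le\bar p$ and $\|\lambda^1-\lambda^*\|\le\delta$, where $\bar p,\delta>0$ are sufficiently small.

### 3.1. First steps

Put $k_0=1$, and let $k_1<k_2<\cdots$ be the indices at which the test in step 4 fails. We call $R_j=\{k:k_j\le k<k_{j+1}\}$ the $j$-th *run*. If there are only finitely many failures, the last run is infinite. By construction,

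$$\sigma_k\le\tau^{k-k_j}\sigma_{k_j},\qquad p_1c^{-j}\le p_k\le p_1c^{1-j}\qquad(k\in R_j). \tag{11}$$

**Lemma 4.** *Lemmas 2 and 3 apply at every step. There is $K_1\ge1$, independent of the sequence, with $\sum_k\sigma_k\le K_1(e_1+p_1)$. Thus $\lambda^k$ has a limit $\bar\lambda$, and for all large $k$,*

$$\max\{\sigma_k,\ \|d_k\|,\ \|\lambda^k-\bar\lambda\|\}\le K_1p_k. \tag{12}$$

*Proof.* Put $\chi_k=1+e_k/p_k$. As long as Lemma 3 applies, $e_{k+1}\le Cp_k\sqrt{\chi_k}$. Since $p_{k+1}\ge p_k/c$, we get $\chi_{k+1}\le C_2\sqrt{\chi_k}$ with $C_2\ge1$. Hence
$$\chi_k\le C_2^2\,\chi_1^{2^{1-k}}\le C_2^2\chi_1.$$
Also $\sigma_k\le C\chi_kp_k$. By (11),
$$\sigma_k\le C(e_1+p_1)\,c^{-j}\tau^{k-k_j}\qquad(k\in R_j).$$
All partial sums of $\sum\sigma_k$ are therefore at most $C(e_1+p_1)$. For small $\bar p$ and $\delta$, induction shows that $\lambda^k$ never leaves the neighborhood in which Lemmas 2 and 3 hold.

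For large $k$ we have $\chi_k\le2C_2^2$, so $\sigma_k\le Cp_k$ and $\|d_k\|\le Cp_k$. Summing geometric series over the rest of the current run and over all later runs gives $\sum_{l\ge k}\sigma_l\le Cp_k$. □

To measure Taylor remainders, define
$$h(r)=r+\max_{\|x-x^*\|\le r}\Big(\|f''(x)-f''(x^*)\|+\sum_{i\in I}\|g_i''(x)-g_i''(x^*)\|\Big).$$

A small value of $\sigma_k$ does not imply near feasibility, because a violated constraint may have a tiny multiplier. The next lemma deals with this by averaging.

**Lemma 5.** *Suppose $p_k=p$ for all large $k$. Then $\bar\lambda\in M$, $\bar\lambda_i>0$ for all $i\in I_=$, and $\|x_k-x^*\|+\|\lambda^k-\bar\lambda\|=O(\tau^k)$.*

*Proof.* The test is eventually always passed, so $\|\lambda^k-\bar\lambda\|=O(\tau^k)$. Lemma 3 gives $\bar\lambda_i=0$ on $I_<$. If $\bar\lambda_i>0$, then $g_i(x_{k+1})=O(\tau^k)$ by (3).

Let $J=\{i\in I_=:\bar\lambda_i=0\}$ and fix a large $l$. For $i\in J$, condition (B) gives, as $\nu\to\infty$,
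$$\frac\alpha p\sum_{k=l}^{l+\nu-1}g_i(x_{k+1})\le\log\frac{\lambda_i^{l+\nu}}{\lambda_i^l}\le \nu\log\tau+O(1).$$

Let $z$ be a cluster point of the means $\nu^{-1}\sum_{k=l}^{l+\nu-1}x_{k+1}$, and put $h=h(K_1p)$. All points involved lie within $K_1p$ of $x^*$. On that ball, $g$ and $L_x(\cdot,\bar\lambda)$ differ from their linearizations at $x^*$ by at most $Cph$. They therefore commute with averaging up to an error $Cph$. Since $L_x(x_{k+1},\bar\lambda)\to0$, we obtain
$$\|L_x(z,\bar\lambda)\|\le Cph,\qquad |g_i(z)|\le Cph\ \ (i\in I_=\setminus J),\qquad g_i(z)\le\frac p\alpha\log\tau+Cph\ \ (i\in J).$$

Lemma 11, applied to $(z,\bar\lambda)$, gives $\|z-x^*\|\le Cph$. Thus $g_i(z)\ge-Cph$ on $I_=$. If $J\ne\emptyset$, it follows that $|\log\tau|\le Ch(K_1\bar p)$. As $C$ is independent of the sequence, this is false for small $\bar p$. So $J=\emptyset$, and (10) gives $\|d_k\|+e_{k+1}=O(\tau^k)$. □

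### 3.2. Vanishing penalty parameter

In Lemmas 6–9 we suppose that $p_k\to0$. Constants may now depend on the sequence, and $k,j$ are large. By (10) and (12), $x_k\to x^*$ and $\bar\lambda\in M$. By Lemmas 1 and 4, $\bar\lambda$ satisfies (H).

Note first that $\bar\lambda$ is not strictly complementary. Otherwise case (S) of Lemma 3 would apply at $(x^*,\bar\lambda)$, with a ball $U'\subset U$ which eventually contains the iterates. It would give $\sigma_{k+1}\le Ce_{k+1}\le Cp_k\sigma_k$, and the test would eventually always be passed. In particular, $I_=\neq\emptyset$.

Put
$$\bar I=\{i:\bar\lambda_i>0\},\qquad T=\{u:A_iu=0\text{ for } i\in\bar I\},\qquad H=L_{xx}(x^*,\bar\lambda),$$
and let $\Pi$ be the orthogonal projector onto $T$. Define
$$u_k=\frac{d_k}{p_k},\qquad t^k=\Big(\frac{g_i(x_{k+1})}{p_k}\Big)_{i\in I_=},\qquad r_k=\frac{\Pi L_x(x^*,\lambda^{k+1})}{p_k},\qquad h_k=h(K_1p_k).$$
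The first three sequences are bounded by (12), and $t^k=Au_k+O(p_k)$. The sequence $h_k\ge p_k$ is nonincreasing and tends to $0$.

From (3), from three applications of Lemma 3, and from (11) and (12), respectively,

$$\lambda_i^k|t_i^k|\le C\sigma_k\ \ (i\in I_=),\qquad \lambda_i^k\le Cp_k^3\ \ (i\in I_<),\qquad \frac{\sigma_k}{p_k}\le C\tau^{k-k_j}\ \ (k\in R_j). \tag{13}$$

In particular, $t_i^k=O(\sigma_k)$ on $\bar I$. This, and Taylor expansion of $L_x(x_{k+1},\lambda^{k+1})=0$, give

$$u_k-\Pi u_k=O(p_k),\qquad L_x(x^*,\lambda^{k+1})/p_k=-Hu_k+O(h_k). \tag{14}$$

**Lemma 6.** *We have $\|r_k\|^2\le C(\sigma_k/p_k+h_k)$.*

*Proof.* Drop the index $k$. Put $\Theta=\sigma/p+h$ and
$$G=\frac{L_x(x^*,\lambda)}p=\sum_{i\in I}\frac{\lambda_i-\bar\lambda_i}p\,g_i'(x^*).$$
Then $G=-Hu+O(\Theta)$ and $\Pi G=r+O(\Theta)$. Moreover,
$$G^Tu=\sum_{i\in I_=}\frac{\lambda_i-\bar\lambda_i}p\,t_i+O(p)=O(\Theta),$$
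because by (12) and (13) the terms with $i\in\bar I$ are $O(\sigma)$ and the others are $O(\sigma/p)$. Consequently $u^THu=O(\Theta)$.

For $\|z\|\le K_1$, Taylor expansion and (13) give

$$L(x^*+pz,\lambda)=f(x^*)+p^2\big(G^Tz+\tfrac12z^THz+O(h)\big). \tag{15}$$

Since $F-L=\sum p\lambda_i\psi(g_i/p)\ge0$, the choice $z=u$ shows that $F(x^+)\ge f(x^*)-Cp^2\Theta$.

Now take $z\in T$ with $\|z\|\le1$ and $\|Az\|\le b/4$. At $x^*+pz$, the terms of $F-L$ with $i\in\bar I\cup I_<$ are $O(p^3)$. The remaining terms are at most $Cp^2\|z\|^2$, because there $\lambda_i\le K_1p$. Thus (15) and $F(x^+)\le F(x^*+pz)$ imply
$$-r^Tz\le C\|z\|^2+C\Theta.$$
As $r\in T$ is bounded, we may take $z=-sr$ with a small fixed $s>0$. This gives the claim. □

Define
$$N=\{u\in T:\Pi Hu=0\},\qquad\mathcal K=\{w\in\mathbb R_+^{I_=}:w^TAu=0\text{ for all }u\in N\}.$$

**Lemma 7.** *The cone $\mathcal K$ contains a strictly positive vector. Uniformly over $w\in\mathcal K$ with $\|w\|_1=1$,*

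$$\sum_{i\in I_=}w_i\log\frac{\lambda_i^{k+1}}{\lambda_i^k}\ge-C\min\{\|u_k\|,\ \|r_k\|+h_k\}. \tag{16}$$

*Proof.* If $u\in N$ and $Au\le0$, then $u\in\mathcal C$ and $u^THu=0$. Hence $u=0$, by (H) at $\bar\lambda$. Lemma 12(b), applied to the subspace $AN$, gives the first claim.

By (B), the left side of (16) is at least $\alpha w^Tt^k$, and $\|t^k\|\le C\|u_k\|$. Also $|w^Tt^k|\le C\operatorname{dist}(u_k,N)+Cp_k$. Since $N$ is the kernel of the linear map $u\mapsto(u-\Pi u,\Pi Hu)$, (14) gives $\operatorname{dist}(u_k,N)\le C(\|r_k\|+h_k)$. □

**Lemma 8.** *We have $\bar I=I_+$ and $I_0\ne\emptyset$. Moreover, $|R_j|=O(a^j)$ for every $a>1$.*

*Proof.* 1) Fix a strictly positive $w\in\mathcal K$ with $\|w\|_1=1$. Put
$$W_k=\sum_{i\in I_=} w_i\log\lambda_i^k,\qquad\Omega_j=1+\max_{k\le k_j}(-W_k)_+,\qquad\ell_k=\min_{i\in I_=}\lambda_i^k.$$
As $\lambda^k$ is bounded, $\log(1/\ell_k)\le C\Omega_j$ for $k\le k_j$. By (10) and (13),

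$$\|d_k\|+e_{k+1}\le Cp_k\sigma_k/\ell_k. \tag{17}$$

Call $k\in R_j$ *exceptional* if $\|u_k\|^2>\sigma_k/p_k$. For such $k$, (17) and (13) give $\ell_k^2\le Cp_k\sigma_k\le C\tau^{k-k_j}$. So $R_j$ contains at most $C\Omega_{j+1}$ exceptional indices.

By (16) and (13), a nonexceptional step lowers $W_k$ by at most $C\tau^{(k-k_j)/2}$. By Lemma 6, an exceptional step lowers it by at most $C\tau^{(k-k_j)/2}+C\sqrt{h_{k_j}}$. Summing over the run gives
$$\Omega_{j+1}\le\Omega_j+C+C\sqrt{h_{k_j}}\;\Omega_{j+1}.$$
Since $h_{k_j}\to0$, it follows that $\Omega_j=O(a^j)$ for every $a>1$.

2) Separating the two kinds of indices and taking $a<c$, we find
$$\sum_k\frac{\|d_k\|^2}{p_k}\le\sum_k\sigma_k+C\sum_jc^{-j}\Omega_{j+1}<\infty.$$
Both $\hat\lambda$ and $\bar\lambda$ lie in $M$, so $(\hat\lambda-\bar\lambda)^Tg(x_{k+1})=O(\|d_k\|^2)$. Also $\sum_{\bar I}\bar\lambda_it_i^k=O(\sigma_k)$. Hence (B) gives
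$$\sum_{i\in I_+}\hat\lambda_i\log\frac{\lambda_i^{k+1}}{\lambda_i^k}\ge\alpha\sum_{i\in I_+}\hat\lambda_it_i^k\ge-C\Big(\sigma_k+\frac{\|d_k\|^2}{p_k}\Big).$$
The right side is summable. Thus $\sum_{I_+}\hat\lambda_i\log\lambda_i^k$ is bounded below, and $\bar\lambda_i>0$ on $I_+$. This proves $\bar I=I_+$. Since $\bar\lambda$ is not strictly complementary, $I_0\ne\emptyset$.

3) Because $I_0\neq\emptyset$, we have $e_{k+1}\ge\ell_{k+1}$. Now (17) gives $\ell_k\ell_{k+1}\le C\tau^{k-k_j}$ for every $k\in R_j$. Therefore $|R_j|\le C\Omega_{j+1}$. □

### 3.3. Complexity for $F_1$

With slightly more smoothness, the number of steps between two reductions of $p$ is bounded.

**Lemma 9.** *Suppose $p_k\to0$ and the Hessians of $f$ and the $g_i$ are Hölder continuous near $x^*$. Then $\sup_j|R_j|<\infty$.*

*Proof.* 1) We have $h_k=O(p_k^\kappa)$ for some $\kappa>0$. Lemma 8 and (11) therefore give $\sum_k\sqrt{h_k}<\infty$.

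Put $\zeta_i^k=\lambda_i^{k+1}/p_k$ on $I_0$ and $\zeta_i^k=0$ on $I_+$, and let $m_k=\|\zeta^k\|_1$. Since $\bar I=I_+$,
$$r_k=\Pi A^T\zeta^k+O(p_k^2).$$
The vector $v$ in (2) lies in $T$, so $m_k\le-v^Tr_k+O(p_k^2)$. With Lemma 6 and (13) we obtain

$$\|r_k\|\le C(m_k+h_k),\qquad m_k\le C\tau^{(k-k_j)/2}+C\sqrt{h_k}\quad(k\in R_j). \tag{18}$$

By the second inequality, it suffices to prove $\liminf m_k>0$.

2) Let $w\in\mathcal K$ be supported in $I_0$, with $\|w\|_1=1$. Such vectors exist by Lemma 7, since $A_i$ vanishes on $N$ for $i\in I_+$. Put $V_k=\sum_{I_0}w_i\log\zeta_i^k$. Then $V_k\le\log m_k$. By (16) and (18), uniformly in $w$,
$$V_k-V_{k-1}\ge\log(p_{k-1}/p_k)-C(m_k+h_k).$$
For any $\bar m>0$ and $k\in R_j$ with $m_k\le\bar m$, (18) bounds the subtracted term by
$$C_3\min\{\bar m,\tau^{(k-k_j)/2}\}+C_3\sqrt{h_k},$$
where $C_3$ is independent of $\bar m$. Fix $\bar m$ so small that $C_3\sum_{l\ge0}\min\{\bar m,\tau^{l/2}\}\le\frac12\log c$. Consider indices $k'$ so large that $C_3\sum_{k>k'}\sqrt{h_k}\le\log c$.

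Suppose $m_k\le\bar m$ for $k'<k\le k''$, and let this interval meet $\nu$ runs. By (11), $\log(p_{k'}/p_{k''})\ge(\nu-2)\log c$. Summation yields

$$\log m_{k''}\ge V_{k''}\ge V_{k'}+(\nu/2-3)\log c. \tag{19}$$

Since $\nu\to\infty$ as $k''\to\infty$, the bound $m_k\le\bar m$ cannot persist. Thus $m_{k'}>\bar m$ for infinitely many $k'$.

3) Take a large $k'$ with $m_{k'}>\bar m$. We choose $w$ depending on $k'$. For a unit vector $u\in N$, (14) and $\Pi Hu=0$ give
$$(\zeta^{k'})^TAu=r_{k'}^Tu+O(h_{k'})=-(Hu)^T(u_{k'}-\Pi u_{k'})+O(h_{k'})=O(h_{k'}).$$
The linear system $w'\in\mathcal K$, $w'\le\zeta^{k'}$ has the solution $0$, and $\zeta^{k'}$ violates it by $O(h_{k'})$. By Lemma 12(c) it has a solution $w'$ with $\|w'-\zeta^{k'}\|=O(h_{k'})$. Hence $\|w'\|_1\ge\bar m/2$, and $w'$ is supported in $I_0$. For $w=w'/\|w'\|_1$,
$$V_{k'}\ge\sum_{w_i>0}w_i\log w_i'=\log\|w'\|_1+\sum_{w_i>0}w_i\log w_i\ge\log\frac{\bar m}{2|I|}.$$
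By (19), $m_k\ge\bar m/(2|I|c^3)$ until $m_k$ next exceeds $\bar m$. This proves $\liminf m_k>0$. □

We can now state the first main result.

**Theorem 1.** *Let $(x^*,\lambda^*)$ be a KKT pair of (1) satisfying (H). Let $\phi$ satisfy $(\phi_1)$–$(\phi_3)$, and consider case (B). There are $\bar p,\delta,K>0$ such that the following holds whenever $0<p_1\le\bar p$, $\lambda^1>0$ and $\|\lambda^1-\lambda^*\|\le\delta$, for any choice of minimizers in step 2.*

1. *Every subproblem has a solution, and all its solutions are interior to $U$.*
2. *We have $x_k\to x^*$, $\lambda^k\to\bar\lambda\in M$ and $\sum_k\|\lambda^{k+1}-\lambda^k\|\le K(e_1+p_1)$. The support of $\bar\lambda$ is $I_+$.*
3. *If $M$ contains a strictly complementary multiplier, then $p_k$ is eventually constant and $\|x_k-x^*\|+\|\lambda^k-\bar\lambda\|=O(\tau^k)$.*
4. *Otherwise $\|x_k-x^*\|+\|\lambda^k-\bar\lambda\|=O(p_k)$, and $p_k=O(k^{-s})$ for every $s>0$. If in addition the Hessians of the data are Hölder continuous near $x^*$, then $p_k$, $x_k$ and $\lambda^k$ converge R-linearly.*

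*Proof.* Item 1 and the bound on the sum follow from Lemmas 2 and 4. Either $p_k$ is eventually constant, or $p_k\to0$. In the first case Lemma 5 gives $I_0=\emptyset$, the remaining claims of item 2, and the rate in item 3. In the second case (12) and Lemma 8 give $I_0\ne\emptyset$, item 2, and the error bound in item 4. So the two cases correspond exactly to items 3 and 4.

In the second case, for $k\in R_j$ we have $p_k=O(c^{-j})$, and $k=O(a^j)$ for every $a>1$. Hence $p_k=O(k^{-s})$ for every $s$. Under Hölder continuity, Lemma 9 gives $k=O(j+1)$, so $p_k$ tends to zero R-linearly. □

**Remark.** Item 3 does not require $\lambda^*$ itself to be strictly complementary, and the components of $\lambda^1$ outside $I_*$ may be arbitrarily small. We do not know whether the R-linear rate in item 4 holds for all $C^2$ data.

## 4. Convergence for $F_2$

We turn to case (Q). The same argument settles case (S) for both models.

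### 4.1. First steps

Since $\phi'$ is positive and strictly increasing, the equation

$$\omega=\phi'(-\omega/p) \tag{20}$$

has a unique solution $\omega(p)\in(0,1)$. By (3), $\omega(p)\le C\sqrt p$. If $p\le\phi'(-1)$, then $\omega(p)\ge p$, since $\omega<p$ would give $\omega>\phi'(-1)\ge p$.

**Lemma 10.** *In case (Q), for small $p$ and $\lambda>0$ near $\lambda^*$, we have $\|d\|+e^+\le C\omega(p)\sigma$.*

*Proof.* We bound the terms in (10). Let $i\in I_=$, $t=g_i(x^+)/(p\lambda_i)$ and $\omega=\omega(p)$. If $t\ge0$, then (4) gives $g_i(x^+)\le p(\lambda_i^+-\lambda_i)/\beta$.

Let $t<0$. Then $\min\{\phi'(t),p|t|\}\le\omega$, because $p|t|>\omega$ implies $\phi'(t)<\omega$ by (20). Using $p\le\omega$ and (3), we get
$$0\le\min\{\lambda_i^+,-g_i(x^+)\}=\lambda_i\min\{\phi'(t),p|t|\}\le\omega\lambda_i\min\{1,|t|\}\le\frac\omega\beta|\lambda_i^+-\lambda_i|.\qquad\square$$

### 4.2. Linear convergence with constant penalty

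**Theorem 2.** *Let $(x^*,\lambda^*)$ be a KKT pair of (1) satisfying (H), and let $\phi$ satisfy $(\phi_1)$–$(\phi_3)$. Put $\theta(p)=\omega(p)$ in case (Q) and $\theta(p)=p$ in case (S). In either case there are $\bar p,\delta,K>0$ such that the following holds whenever $0<p_1\le\bar p$, $\lambda^1>0$ and $\|\lambda^1-\lambda^*\|\le\delta$, for any choice of minimizers in step 2.*

1. *Every subproblem has a solution, and all its solutions are interior to $U$. In case (S) the solution is unique.*
2. *We have $p_k=p_1$ for all $k$.*
3. *We have $\lambda^k\to\bar\lambda\in M$ and $\sum_k\|\lambda^{k+1}-\lambda^k\|\le Ke_1$.*
4. *We have $K\theta(p_1)\le\frac12$ and, for all $k$,*
$$\|x_{k+1}-x^*\|+\|\lambda^{k+1}-\bar\lambda\|\le K\theta(p_1)\,\|\lambda^k-\bar\lambda\|.$$

*Proof.* By Lemmas 3 and 10 there is a fixed $C$ such that
$$\sigma_k\le Ce_k,\qquad\|d_k\|+e_{k+1}\le C\theta(p_k)\sigma_k$$
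as long as $\lambda^k$ stays in a fixed neighborhood of $\lambda^*$. Choose $\bar p$ such that $C^2\theta(p)\le\min\{\tau,\frac12\}$ for $p\le\bar p$. In that neighborhood we then have $\sigma_{k+1}\le\tau\sigma_k$ and $e_{k+1}\le e_k/2$.

The partial sums of $\sum\sigma_k$ are thus at most $2Ce_1$. For small $\delta$, induction shows that the neighborhood is never left. This proves items 2 and 3. Moreover $\|\lambda^{k+1}-\bar\lambda\|\le2Ce_{k+1}$, so
$$\|d_k\|+\|\lambda^{k+1}-\bar\lambda\|\le(1+2C)C^2\theta(p_1)e_k.$$
Since $e_k\le\|\lambda^k-\bar\lambda\|$, item 4 follows after a further reduction of $\bar p$.

By Lemma 2, only uniqueness in case (S) remains. All minimizers lie in the ball $\|x-x^*\|\le C^2pe$. On this ball $g_i(x)/\pi_i=O(e)$ for $i\in I_=$, and
$$F''(x)=L_{xx}(x,\tilde\lambda)+\sum_{i\in I}P_i''(g_i(x))\,g_i'(x)g_i'(x)^T,\qquad\tilde\lambda_i=P_i'(g_i(x))=\lambda_i+O(e).$$
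All $P_i''$ are nonnegative, and for small $p$ those with $i\in I_=$ exceed $2\Gamma$. By (6) and continuity, $F''\succ0$ on the ball. Hence the minimizer is unique. □

## 5. Examples

The following programs have $x^*=0$ and satisfy (H) with $\lambda^*=0$. In each of them $p>0$ is fixed, and $\phi$ satisfies $(\phi_1)$–$(\phi_3)$.

**The order $\omega(p)$ is sharp.** Minimize $x^2/2$ subject to $x\le0$, using $F_2$. Stationarity gives $x^+=-\lambda^+$. Thus $\lambda^+/\lambda$ solves (20), and
$$\lambda^+=\omega(p)\lambda.$$
For $\phi_{\rm ql}$ and $p\le1$ we find $\omega(p)=\sqrt p/2$. So the factor of order $p$ in [15] does not survive the loss of strict complementarity, although linear convergence does.

**Penalties that grow too slowly.** Minimize $-x^2$ subject to $x\le0$ and $-x\le0$, and take $\lambda=(l,l)$. If $b=\infty$, then $F_1''\to-2$ uniformly on $U=[-\rho,\rho]$ as $l\to0$. Hence $F_1$ has no interior local minimizer for small $l$. The barrier assumption $b<\infty$ in Theorem 1 is therefore necessary.

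Now use $F_2$, and suppose $\phi'(t_\nu)/t_\nu\to0$ for some $t_\nu\to\infty$. With $l=\rho/(pt_\nu)$, convexity of $\phi$ gives
$$F_2(\rho)\le-\rho^2+\frac{\rho^2\phi'(t_\nu)}{pt_\nu}\to-\rho^2.$$
Since $F_2(x)\ge-x^2$, all minimizers satisfy $|x^+|\to\rho$ while $\lambda\to0$. The conclusions of Theorem 2 fail.

**Penalties that grow too fast.** Suppose $\phi'(t_\nu)/t_\nu\to\infty$ for some $0<t_\nu\uparrow b$. This always happens if $b<\infty$. Minimize $x^2/2$ subject to $x^2/2\le0$ and $x\le0$, using $F_2$. Let $s>0$ solve $s\phi'(-1/(ps))=2$, and put
$$x=-\sqrt{2pt_\nu/\phi'(t_\nu)},\qquad\lambda_1=1/\phi'(t_\nu),\qquad\lambda_2=s|x|.$$
At $x$ the update gives $\lambda_1^+=1$ and $\lambda_2^+=2|x|$, so $F_2'(x)=2x+2|x|=0$. As $F_2$ is strictly convex, $x$ is its minimizer. Thus $\lambda\to0$ while $\lambda_1^+=1$, and item 3 of Theorem 2 fails.

Together these examples show that, among functions satisfying $(\phi_1)$–$(\phi_3)$, the conclusions of Theorem 2 hold for $F_2$ on every program satisfying (H) if and only if $\phi$ has the growth required in (Q).

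## Appendix: Error bounds and linear inequalities

The following error bound is due to Hager and Gowda [7] and Fischer [5]; see also [12, Section 1.3]. It needs no constraint qualification.

**Lemma 11.** *Under (H) there is $C>0$ such that, for all $(x,\lambda)$ near $(x^*,\lambda^*)$,*
$$\|x-x^*\|+\operatorname{dist}(\lambda,M)\le C\big(\|L_x(x,\lambda)\|+\|\min\{\lambda,-g(x)\}\|\big),$$
*where the minimum is taken componentwise.*

We also use three classical facts.

**Lemma 12.**

*(a) (Goldman and Tucker [6].) If the system $A^T\mu=-a$, $\mu\ge0$ is solvable, there are a solution $\hat\mu$ and a vector $v$ with $Av\le0$, $a^Tv=0$ and $\hat\mu-Av>0$.*

*(b) (Stiemke [18].) If a subspace of $\mathbb R^m$ meets the nonpositive orthant only at $0$, it is orthogonal to a strictly positive vector.*

*(c) (Hoffman [9].) For every matrix $B$ there is $C>0$ such that $\operatorname{dist}(\zeta,\{w:Bw\le y\})\le C\|(B\zeta-y)_+\|$ for all $\zeta$ and all $y$ for which the set is nonempty.*

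To obtain (2), take $a=f'(x^*)$ in (a). Every multiplier satisfies $\sum_{I_=}\mu_iA_iv=0$, so $A_iv=0$ and $\hat\mu_i>0$ on $I_+$. On $I_0$ we have $A_iv<0$, and it remains to rescale $v$.
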